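\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\bs}{\boldsymbol}
\newcommand{\J}{\mathcal{J}}
\newcommand{\bst}{\bs{\beta}^*}
\newcommand{\bh}{\hat{\bs{\beta}}}

\begin{document}
\title{A Short Self-Contained Proof of the Correction Guarantee for Mis-specified Pooling Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quantitative group testing estimates a sparse vector of $p$ infection levels from $n$ pooled tests. Banerjee, Srivastava, Saunderson and Ajit Rajwade showed that the true composition of a wrongly prepared pool can be recovered by fitting the \textsc{Lasso} to the correct pools and choosing the candidate composition with the smallest residual. Their proof imports a \textsc{Lasso} error bound, which in turn needs a restricted eigenvalue theorem for random matrices. We give a short proof that needs neither. It minimizes the objective over a small $\ell_1$ ball and moves one coordinate toward its true value. The only other ingredients are a Chernoff bound and the Gaussian tail bound, both proved here. The sample size keeps its form and receives an explicit constant, and the bound on the failure probability improves. The same argument covers the Robust \textsc{Lasso} when some faulty pools go undetected.
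\end{abstract}

\section{Introduction}

\subsection{Group Testing with Errors in Group Membership}
In quantitative group testing, each test reports the total infection level of a pool of subjects, up to noise. The pools are the rows of a binary matrix $\bs B$. The vector $\bst\in\mathbb R^p$ of individual levels has at most $s$ non-zero entries, so it can be estimated by compressed sensing.

Samples may be put in the wrong pool, and labels may be exchanged. The data then come from an unknown matrix $\tilde{\bs B}\neq\bs B$. Banerjee \emph{et al.}~\cite{source} call these discrepancies \emph{model mismatch errors} (MMEs). Building on their detection method~\cite{detect}, they give an algorithm that repairs the faulty rows. Their main result, \cite[Theorem~1]{source}, states that a repair is exact with high probability once $n$ is of order $s^2\log p$. That theorem is the subject of this paper.

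\subsection{Existing Methods of Proof}
The proof in~\cite{source} starts from the bound $\|\bh-\bst\|_1\le\sigma$ for the \textsc{Lasso} estimate $\bh$, where $\sigma$ is the noise level. It then compares residuals in three separate cases. The difficulty lies in the starting bound, which is quoted from \cite[Theorem~11.1]{HTW}. That result assumes the restricted eigenvalue condition (REC), so a further theorem is needed to verify the REC for the random design. See \cite{RWY} for Gaussian entries and \cite{RZ} for sub-Gaussian entries.

The shortest complete route that we found in the literature uses mutual coherence \cite{Lounici,vdGB,RH}. It has five steps:
\begin{enumerate}
\item bound the correlations between the design and the noise;
\item bound the entries of the Gram matrix;
\item show that the estimation error lies in a cone;
\item deduce the REC on that cone from coherence;
\item combine upper and lower bounds on the prediction error, converting between the $\ell_1$ and $\ell_2$ norms.
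\end{enumerate}
Steps 3--5 are, for example, Lemmas~1 and~2 and equations (13)--(16) of~\cite{Lounici}. Another route solves the problem on the true support, controls the inverse of a Gram submatrix, and verifies a dual certificate \cite{Tropp,Wainwright}.

\subsection{Contributions of this paper}
We replace steps 3--5 by the evaluation of one directional derivative (Lemma~\ref{lem:shrink}). No cone, eigenvalue, matrix inverse or dual certificate appears. Steps 1 and 2 become a single Chernoff bound once the noise is treated as an extra column of the design (Lemma~\ref{lem:chernoff}). The three residual comparisons of~\cite{source} become one inequality. The proof, given in the Appendix, relies on no cited result.

Several ideas are borrowed. The reduction to $\|\bh-\bst\|_1\le\sigma$, followed by a triangle inequality, is from~\cite{source}. Using convexity to work inside an $\ell_1$ ball is a device of van de Geer~\cite{vdG}. Entrywise control of a random Gram matrix is standard \cite[Sec.~10]{vdGB}. Conclusions like that of Lemma~\ref{lem:shrink} are also known under coherence assumptions \cite{Tropp,Lounici}. Our contribution is the direct proof of that lemma and the resulting proof of the correction guarantee.

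\noindent\textbf{Notations:} We write $[n]=\{1,\dots,n\}$. The $i$th row of $\bs B$ is $\bs b_i$, the $j$th standard basis vector is $\bs e_j$, and $\mathbf 1\{\cdot\}$ is an indicator. Logarithms are natural.

\section{Correction of MMEs in Group Testing}

\subsection{Problem Setup}
Let $n,p\ge2$ and $s\ge1$. The fixed vector $\bst\in\mathbb R^p$ has support $S$, with $|S|\le s$. The $n\times p$ matrix $\bs B$ has i.i.d.\ Bernoulli($\theta$) entries, where $0<\theta<1$. We observe
\begin{equation}
\bs z=\tilde{\bs B}\bst+\tilde{\bs\eta},
\qquad \tilde{\bs\eta}\sim\mathcal N(\bs 0,\tilde\sigma^2\bs I_n),
\end{equation}
with $\tilde{\bs\eta}$ independent of $\bs B$. The MME in pool $i$ is $\tilde\delta_i^*=(\tilde{\bs b}_i-\bs b_i)\bst$.

\noindent\textbf{Centering operation:} Put $n'=\lfloor n/2\rfloor$ and $v=2\theta(1-\theta)$. For $t\in[n']$, pair pool $t$ with pool $n'+t$ and set
\begin{equation}
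y_t=\frac{z_t-z_{n'+t}}{v},\qquad
\bs a_t=\frac{\bs b_t-\bs b_{n'+t}}{v}.
\end{equation}
Form $\delta_t^*$ and $\eta_t$ from $\tilde{\bs\delta}^*$ and $\tilde{\bs\eta}$ in the same way. Then $y_t=\bs a_t\bst+\delta_t^*+\eta_t$.

Throughout, $\sigma$ is any positive number with $\sigma\ge\tilde\sigma$. It may therefore be the standard deviation of the noise either before or after centering.

\subsection{Algorithm: Correction of MMEs}
The algorithm of~\cite{source} receives a set $\J\subset[n']$ of flagged pairs. From the remaining $m=n'-|\J|$ pairs it computes
\begin{equation}\label{eq:lasso}
\bh\in\arg\min_{\bs\beta}\ \frac1{2m}\sum_{t\in\J^c}(y_t-\bs a_t\bs\beta)^2+\lambda\|\bs\beta\|_1 .
\end{equation}
For each pool $i$, the error model provides a set $\mathcal C_i\subseteq\{0,1\}^p$ of candidate rows that contains $\tilde{\bs b}_i$. Examples are single bit-flips of $\bs b_i$, exchanges of adjacent entries, and other rows of $\bs B$. As in the proof in~\cite{source}, the unchanged row $\bs b_i$ is also a candidate. The corrected row minimizes the absolute prediction error (APE):
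\begin{equation}\label{eq:ape}
\hat{\bs b}_i\in\arg\min_{\bar{\bs b}\in\mathcal C_i}|z_i-\bar{\bs b}\bh|.
\end{equation}
Our results hold for every choice of minimizers in \eqref{eq:lasso} and \eqref{eq:ape}.

\section{Theoretical Results}

\subsection{Stability of MME correction}
Fix $k>0$, $\zeta\in(0,1)$ and the pool $i$ to be corrected. We keep the labels of the assumptions in~\cite{source}.
\begin{itemize}
\item \textbf{A1--A2 (Separation):} Every $\bar{\bs b}\in\mathcal C_i\setminus\{\tilde{\bs b}_i\}$ satisfies
\[
|(\tilde{\bs b}_i-\bar{\bs b})\bst|\ge2(k+1)\sigma .
\]
Assumption \textbf{A1} is the instance $\bar{\bs b}=\bs b_i$.
\item \textbf{A3 (Few faulty pools, all flagged):} $|\J|\le\zeta n'$, and $\delta_t^*=0$ for all $t\in\J^c$.
\end{itemize}

Two conventions are implicit in the proof in~\cite{source}, and we state them. First, separation excludes the true row itself, and it is required also when pool $i$ was flagged by mistake. Second, the retained rows and their noise keep their original joint law. We therefore take $\J$ to be fixed, as in the oracle setting of \cite[Sec.~II-B, Case~1]{source}. A set independent of $(\bs B,\tilde{\bs\eta})$ is covered by conditioning. Remark~5 shows that arbitrary dependence cannot be allowed.

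The statement in~\cite{source} leaves the constant $C$ and the parameter $\lambda$ unspecified. We supply both.

\begin{theorem}\label{th:main}
Assume \textbf{A1}--\textbf{A3} and
\begin{equation}\label{eq:n}
n\ge\frac{C^2s^2}{1-\zeta}\log p,\qquad C=\frac{49}{\sqrt v}.
\end{equation}
Then the range
\begin{equation}\label{eq:lambda}
14\sigma\sqrt{\frac{\log p}{mv^3}}\le\lambda\le\frac{\sigma}{2sv}
\end{equation}
is non-empty, and the following hold for every $\lambda$ in it.
\begin{enumerate}
\item If $\tilde\delta_i^*\neq0$, then
$P(\hat{\bs b}_i=\tilde{\bs b}_i)\ge1-(e^{-k^2/2}+p^{-2})$.
\item If $\tilde\delta_i^*=0$, then
$P(\hat{\bs b}_i=\bs b_i)\ge1-(e^{-k^2/2}+p^{-2})$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Remarks:}
\begin{enumerate}
\item In \cite[Theorem~1]{source} the two failure bounds are larger by factors of $3$ and $2$, so Theorem~\ref{th:main} implies that result. Without noise, the proof gives probability at least $1-p^{-2}$.

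\item The left end of \eqref{eq:lambda} is the usual tuning of order $\sigma\sqrt{(\log p)/m}$ and does not involve $s$. For this choice the proof gives
\[
\|\bh-\bst\|_1<28\,s\sigma\sqrt{(\log p)/(mv)},
\]
which is the bound imported in~\cite{source}. Any larger constant multiple of this $\lambda$ is allowed if $C$ is increased in proportion.

\item The row $\tilde{\bs b}_i$ and the set $\mathcal C_i$ may depend on the data in any way. If separation is regarded as a random event, the proof bounds the probability that it holds and the correction fails.

\item The proof also shows that $\bh$ vanishes outside $S$. Candidates that agree with $\tilde{\bs b}_i$ on $S$ therefore have the same APE as $\tilde{\bs b}_i$. If only the other candidates are separated, the minimizers in \eqref{eq:ape} are exactly those that agree with $\tilde{\bs b}_i$ on $S$. This matters for a correctly prepared pool under the single bit-flip model, where a flip outside $S$ violates \textbf{A2}. If $\min_{j\in S}|\beta_j^*|\ge2(k+1)\sigma$ and ties are resolved in favor of $\bs b_i$, such a pool is still left unchanged with the stated probability.

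\item The guarantee, here and in~\cite{source}, would be false if $\J$ could be any function of $\bs B$. Take $\zeta>v$ and $\bst=2(k+1)\sigma\bs e_1$. Let the only possible error be a flip of the first entry, and let it occur in pool~1 alone. Put $\J=\{1\}\cup\{t:a_{t1}\ne0\}$ if this set has at most $\zeta n'$ elements, and $\J=\{1\}$ otherwise. By the law of large numbers, the first case has probability tending to one as $n\to\infty$. In that case the first column of the retained design is zero, so $\hat\beta_1=0$ for every $\lambda>0$. The two candidates for pool~1 then have equal APE.
\end{enumerate}

\subsection{Correction with undetected MMEs}
Remark~5 after \cite[Theorem~1]{source} outlines an extension to the Robust \textsc{Lasso} of~\cite{NT}, based on separate error bounds for that estimator. Our argument gives such an extension directly, through the familiar device of appending identity columns to the design~\cite{Wright}.

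\begin{corollary}\label{cor:robust}
Let $n\le p$. Weaken \textbf{A3} to allow $\delta_t^*\ne0$ for at most $r$ indices $t\in\J^c$, with arbitrary positions and values. Replace $s$ by $s+r$ in \eqref{eq:n} and \eqref{eq:lambda}. Then Theorem~\ref{th:main} remains true when $(\bh,\hat{\bs\delta})$ minimizes
\[
\frac1{2m}\sum_{t\in\J^c}(y_t-\bs a_t\bs\beta-\delta_t)^2
+\lambda\|\bs\beta\|_1+\lambda\sqrt{\frac vm}\,\|\bs\delta\|_1 .
\]
\end{corollary}

Taking $\J=\emptyset$ gives an estimate that needs no oracle. Any detector, however it depends on the data, may then select the pools to be corrected.

\section{Conclusions}
The correction guarantee of~\cite{source} assumes order $s^2\log p$ tests. With that many tests, the gradient of the least squares loss near $\bst$ is close, in every coordinate, to the gradient for a noiseless orthogonal design. The \textsc{Lasso} can then be analyzed one coordinate at a time, and restricted eigenvalues are unnecessary. We have not treated the detection step of~\cite{source} or its closed-form debiasing matrix, neither of which enters the proof of the guarantee.

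\appendix[Proof of Theoretical Results]

\subsection{Proof of Theorem~\ref{th:main}}
We use Lemmas~\ref{lem:shrink} and~\ref{lem:chernoff}, which are proved immediately afterwards. Put $\tau=v\lambda$ and $\epsilon=\tau/(2\sigma)$. Then \eqref{eq:lambda} reads
\begin{equation}\label{eq:eps}
7\sqrt{\frac{\log p}{mv}}\le\epsilon\le\frac1{4s},
\end{equation}
and its upper bound says that $2s\tau\le\sigma$. The range is non-empty, because $m\ge(1-\zeta)n/3$ and \eqref{eq:n} give $mv\ge28^2s^2\log p$.

\noindent\textbf{Estimation error:} For $t\in\J^c$, let $d_{tj}=va_{tj}$ for $j\in[p]$, and let $d_{t0}=v\eta_t/\sigma$. All these variables are independent. For $j\ge1$, $d_{tj}$ takes each of the values $\pm1$ with probability $v/2$ and is zero otherwise. The variable $d_{t0}$ is centered Gaussian with variance at most $2$. For $1\le j\le p$ and $0\le l\le p$, define
\begin{equation}\label{eq:g}
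g_{jl}=\frac1{mv}\sum_{t\in\J^c}d_{tj}d_{tl}-\mathbf 1\{j=l\}.
\end{equation}
By Lemma~\ref{lem:chernoff}, the event $E=\{\max_{j,l}|g_{jl}|<\epsilon\}$ has probability at least $1-p^{-2}$.

Write $\bs\beta=\bst+\bs h$. By \textbf{A3}, $v$ times the objective in \eqref{eq:lasso} equals $L(\bs h)+\tau\|\bst+\bs h\|_1$, where
\[
L(\bs h)=\frac1{2mv}\sum_{t\in\J^c}\Big(\sum_{l=1}^pd_{tl}h_l-\sigma d_{t0}\Big)^2 .
\]
On $E$, for all $j\in[p]$ and all $\bs h$ with $\|\bs h\|_1\le\sigma$,
\[
|\partial_jL(\bs h)-h_j|=\Big|\sum_{l=1}^pg_{jl}h_l-\sigma g_{j0}\Big|<2\epsilon\sigma=\tau .
\]
Lemma~\ref{lem:shrink} now shows that, on $E$, $\bh$ vanishes outside $S$ and $\|\bh-\bst\|_1<2s\tau\le\sigma$.

\noindent\textbf{Comparison of candidates:} The standard normal density satisfies $\phi(k+x)\le e^{-k^2/2}\phi(x)$ for $x\ge0$. Integrating over $x\ge0$ gives
\begin{equation}\label{eq:tail}
P(|Z|\ge k)\le e^{-k^2/2},\qquad Z\sim\mathcal N(0,1).
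\end{equation}
Hence, with probability at least $1-e^{-k^2/2}-p^{-2}$, both $E$ and $|\tilde\eta_i|\le k\sigma$ hold. In that case every $\bar{\bs b}\in\{0,1\}^p$ satisfies
\begin{align*}
\big|(z_i-\bar{\bs b}\bh)-(\tilde{\bs b}_i-\bar{\bs b})\bst\big|
&=|\tilde\eta_i-\bar{\bs b}(\bh-\bst)|\\
&<(k+1)\sigma .
\end{align*}
So the APE of $\tilde{\bs b}_i$ is less than $(k+1)\sigma$. By separation, the APE of every other candidate is greater than $(k+1)\sigma$. Thus $\hat{\bs b}_i=\tilde{\bs b}_i$, which proves the first claim. If $\tilde\delta_i^*=0$, separation forces $\bs b_i=\tilde{\bs b}_i$, and the second claim follows.\hfill$\blacksquare$

\begin{lemma}\label{lem:shrink}
Let $L:\mathbb R^p\to\mathbb R$ be convex and differentiable, and let $\tau>0$. Suppose that $\|\nabla L(\bs h)-\bs h\|_\infty<\tau$ on the ball $K=\{\bs h:\|\bs h\|_1\le2s\tau\}$. Then every minimizer over $\mathbb R^p$ of
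\[
F(\bs h)=L(\bs h)+\tau\|\bst+\bs h\|_1
\]
vanishes outside $S$ and satisfies $\|\bs h\|_1<2s\tau$.
\end{lemma}

\noindent\textbf{Proof of Lemma~\ref{lem:shrink}:}
Let $\bs h$ be any minimizer of $F$ over the compact set $K$, and suppose $h_j\ne0$. Move $h_j$ toward zero at unit speed. This keeps the point in $K$, so the initial rate of change of $F$ is non-negative. The rate for $L$ is
\[
-\operatorname{sign}(h_j)\,\partial_jL(\bs h)<\tau-|h_j| .
\]
The rate for the penalty is $-\tau$ if $j\notin S$, and at most $\tau$ if $j\in S$. Therefore $j\in S$ and $|h_j|<2\tau$. It follows that $\|\bs h\|_1<2s\tau$, so no minimizer over $K$ lies on the boundary of $K$.

Suppose some $\bs h'\notin K$ had $F(\bs h')\le F(\bs h)$. By convexity, the segment from $\bs h$ to $\bs h'$ would meet the boundary of $K$ at a minimizer over $K$, which is impossible. So every global minimizer lies in $K$, and the first paragraph applies to it.\hfill$\blacksquare$

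\begin{lemma}\label{lem:chernoff}
Under \eqref{eq:eps}, the variables in \eqref{eq:g} satisfy $P(\max_{j,l}|g_{jl}|\ge\epsilon)\le\frac34p^{-2}$.
\end{lemma}

\noindent\textbf{Proof of Lemma~\ref{lem:chernoff}:}
Fix $j$ and $l$. Then $mv\,g_{jl}$ is a sum of $m$ independent copies of $X=d_{tj}d_{tl}-v\mathbf 1\{j=l\}$. Let $|u|\le1$, and recall that $e^x\le1+x+x^2$ for $|x|\le1$.

If $l\ge1$, then $|X|\le1$, $\mathbb EX=0$ and $\mathbb EX^2\le v$, so $\mathbb Ee^{uX}\le1+vu^2$. If $l=0$, conditioning on $d_{tj}$ gives $\mathbb Ee^{uX}\le1-v+ve^{u^2}\le1+2vu^2$. In both cases $\mathbb Ee^{uX}\le e^{2vu^2}$. Markov's inequality with $u=\pm\epsilon/4$ yields
\[
P(|g_{jl}|\ge\epsilon)\le2e^{-mv\epsilon^2/8}\le2p^{-6}.
\]
There are $p(p+1)$ pairs $(j,l)$, and $2p(p+1)p^{-6}\le\frac34p^{-2}$ for $p\ge2$.\hfill$\blacksquare$

\subsection{Proof of Corollary~\ref{cor:robust}}
Substitute $\bs\delta=\sqrt{m/v}\,\bs\gamma$. The objective becomes an ordinary \textsc{Lasso} in $(\bs\beta,\bs\gamma)$, with parameter $\lambda$ and a true vector with at most $s+r$ non-zero entries. The matrix $(d_{tj})$ acquires the $m$ columns of $\sqrt{mv}\,\bs I_m$. Each new quantity in \eqref{eq:g} is either zero or of the form $d_{tl}/\sqrt{mv}$ with $0\le l\le p$.

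Since $\epsilon\sqrt{mv}\ge7\sqrt{\log p}>1$, those with $l\ge1$ are smaller than $\epsilon$ in absolute value. By \eqref{eq:tail}, so are all those with $l=0$, except with probability at most $mp^{-49/4}\le\frac14p^{-2}$. Together with Lemma~\ref{lem:chernoff}, this shows that the event $E$ for the enlarged design has probability at least $1-p^{-2}$.

This event does not involve the true vector, and Lemma~\ref{lem:shrink} is deterministic. Applying the lemma as before, in dimension $p+m$ and with sparsity $s+r$, gives $\|\bh-\bst\|_1<\sigma$ on $E$. The comparison of candidates is unchanged.\hfill$\blacksquare$

\end{document}
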